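# On Calibration and the Construction of Polar Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Polar codes achieve channel capacity, but building one of length $N$ requires ranking $N$ synthetic channels with exponentially large output alphabets. Arıkan ranked them by their Bhattacharyya parameters and left open how to compute these efficiently beyond the erasure channel. Later methods with guarantees take time polynomial in the inverse of the error. We show that, for every binary-input discrete channel, any one of the parameters can be computed to $p$ significant bits in deterministic time polynomial in $p$ and $\log N$. This solves Arıkan's construction problem to within a factor $1+2^{-p}$ in time $N\cdot\mathrm{poly}(\log N,p)$. The method uses an error measure from the study of fair classification: we treat a channel as a calibrated classifier and replace it by a much smaller one with nearly the same generalized error rates. We also show that computing error probabilities to such precision is NP-hard.

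## 1 Introduction

Polar codes [1] achieve the capacity of every symmetric binary-input channel with $O(N\log N)$ encoding and decoding, and they are now part of the 5G standard. The encoder turns $N$ uses of a channel into $N$ *bit-channels*, most of which are nearly perfect or nearly useless. Data are sent on the good ones, so the designer must first find out which those are.

Arıkan [1, Section IX] posed this task as follows: given $K$, choose $K$ bit-channels whose Bhattacharyya parameters have the least possible sum. For the erasure channel a scalar recursion gives every parameter. For other channels he had no efficient algorithm, and he proposed Monte Carlo estimates instead.

The standard deterministic method, due to Tal and Vardy [20], merges output symbols after each level of the recursion. It works well in practice, but guaranteeing error $\varepsilon$ in this way requires $\varepsilon^{-\Omega(1)}$ symbols [19]. Each additional digit therefore multiplies the running time. Moreover, a typical good bit-channel has a parameter of roughly $2^{-\sqrt N}$, so additive estimates say little about the sum that Arıkan asked to minimize.

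Our goal is to remove both limitations. We use an error measure studied by Pleiss, Raghavan, Wu, Kleinberg and Weinberger [15]. At a given base rate, the generalized error rates of a calibrated classifier reduce to a single cost. That cost is linear under randomization, so one classifier can be made to match another while staying calibrated. They use this to equalize one cost between two demographic groups.

We match the costs of two channels at all base rates at once. We show that $O(\log^2(1/\varepsilon))$ outputs suffice to match every cost to within $\varepsilon$, and that this number is optimal. Matching costs survive the polar recursion and determine the Bhattacharyya parameter. Finally, we show that a sufficiently reliable bit-channel follows a scalar recursion almost exactly, which converts additive accuracy into relative accuracy.

To our knowledge, the resulting algorithm is the first for general channels whose running time is polynomial in $\log N$ and the number of correct digits. Its additive version applies to every fixed input alphabet and kernel.

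## 2 Related Work

**Constructions by quantization** implement density evolution [12] with a limited number $L$ of outputs. Tal and Vardy [20] enclose each bit-channel between a degraded and an upgraded channel, and Pedarsani et al. [14] analyze the loss. Guruswami and Xia [6] construct, in time $\mathrm{poly}(N)$, codes whose gap to capacity is inverse polynomial. For $q$ inputs, the worst-case change in mutual information is $\Theta(L^{-2/(q-1)})$ for both degrading and upgrading [8, 13, 19]. Our channels need be neither degraded nor upgraded, and their error is $\exp(-\Omega(L^{1/(2q-2)}))$. Mondelli et al. [11] reduce the number of bit-channels that must be evaluated, which is complementary to our work.

**Comparison through squared error** is known to characterize the less-noisy order on channels [10], and polarization preserves that order [18]. Our Lemma 2 is a quantitative form of the usual argument. Roozbehani and Polyanskiy [16] and Gu et al. [5] bound belief-propagation recursions using channels that match a second moment, globally or interval by interval. Theirs is the closest earlier technique that we know. Integral formulas like those behind Lemma 1 are classical [3].

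**Moment matching** by Carathéodory's theorem is used to control support sizes in cubature [9], and local moment matching is used in estimation [7]. Geometrically shrinking cells are a standard device in rational approximation. The hardness of exactly computing total variation distance between product distributions [2] is a relative of our Theorem 6.

## 3 Problem Setup

A channel $W$ has an input alphabet $\mathcal X$ of size $q\ge2$ and finitely many outputs. An algorithm receives the entries $W(y|x)$ as fractions, of total bit length $|W|$. Let $H(W)$ be the entropy, in nats, of a uniform input given the output. For $\mathcal X=\{0,1\}$, the *Bhattacharyya parameter* is
$$Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}.$$

**Definition 1 (Bit-channels).** A *kernel* is a bijection $G:\mathcal X^\ell\to\mathcal X^\ell$ with $\ell\ge2$. The $j$th *child* $W_j$ takes input $U_j$ and draws the other $U_i$ independently and uniformly. It sends the coordinates of $G(U)$ through independent copies of $W$, obtaining $Y_1,\dots,Y_\ell$, and outputs $(U_1,\dots,U_{j-1},Y_1,\dots,Y_\ell)$. Taking children along a path $\sigma\in\{1,\dots,\ell\}^n$ gives the *bit-channel* $W_\sigma$. There are $N=\ell^n$ of these.

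Arıkan's kernel is $G(u_1,u_2)=(u_1\oplus u_2,u_2)$, and its children are written $W^-$ and $W^+$. A polar code sends data on a set $\mathcal A$ of paths and freezes the rest. Its block error probability under successive cancellation decoding, averaged over the frozen values, is at most $\sum_{\sigma\in\mathcal A}Z(W_\sigma)$ [1].

**Definition 2 (Construction problem [1]).** Given $W$, $N$ and $K$, find a set $\mathcal A$ of size $K$ that minimizes $\sum_{\sigma\in\mathcal A}Z(W_\sigma)$.

### 3.1 Geometric Characterization of Reliability

Give a binary channel an input $X$ with base rate $\mu=\Pr[X=1]$, and let $Y$ be the output. The posterior $h=\Pr[X=1\mid Y]$ is a calibrated classifier. Following [15], its generalized error rates are $c_{fp}=\mathbb E[h\mid X=0]$ and $c_{fn}=\mathbb E[1-h\mid X=1]$. Calibration places them on a line:
$$(1-\mu)\,c_{fp}=\mu\,c_{fn}=\mathbb E[h(1-h)]=:e_W(\mu).\tag{1}$$

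As $\mu$ varies, the line rotates about the origin and the channel traces a curve in the false-positive/false-negative plane. An erasure channel is a perfect classifier that withholds its prediction with some probability $\alpha$. Its curve is the segment $c_{fp}+c_{fn}=\alpha$.

The Bhattacharyya parameter is an average along this curve (Section S1):
$$Z(W)=\int_0^1\bigl(c_{fp}+c_{fn}\bigr)\,\frac{d\mu}{\pi\sqrt{\mu(1-\mu)}}.\tag{2}$$
This suggests comparing channels by their curves.

**Definition 3 (Cost and disparity).** For a distribution $\mu$ on $\mathcal X$ and a function $f:\mathcal X\to[0,1]$, the *cost* of $W$ is
$$g_W(\mu,f)=\mathbb E\,\mathrm{Var}(f(X)\mid Y),\qquad X\sim\mu.$$
The *disparity* between two channels is $d(W,V)=\sup_{\mu,f}|g_W(\mu,f)-g_V(\mu,f)|$.

Disparity satisfies the triangle inequality. For binary inputs it equals $\sup_\mu|e_W(\mu)-e_V(\mu)|$.

**Lemma 1.** *We have $|H(W)-H(V)|\le2q^2\sqrt{d(W,V)}$. For binary inputs, $|Z(W)-Z(V)|\le6\sqrt{d(W,V)}$.*

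## 4 Relaxing Degradation to Preserve Cost

Earlier constructions require that one of the two channels can simulate the other. We require only that their costs nearly agree. This weaker relation still passes through the recursion (Section S2).

**Lemma 2.** *For every kernel of size $\ell$ and every $j$, we have $d(W_j,V_j)\le\ell\,d(W,V)$.*

**Feasibility.** There is a continuum of costs to match. However, as a function of the score, each cost is a quadratic divided by a nonnegative linear form. On a bin where every coordinate of the score varies by at most a factor of two, all these functions are close to polynomials of low degree. It is therefore enough to match a few moments in each bin.

**Theorem 3 (Equal-cost compression).** *Fix $q$. Given $W$ and an integer $b\ge1$, Algorithm 1 runs in time $\mathrm{poly}(|W|,b)$. It returns a channel $V$ with $O(b^{2(q-1)})$ outputs and $O(b)$-bit entries such that $d(W,V)\le5\cdot2^{-b}$.*

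*For $q=2$ this number of outputs is optimal up to a constant: for every large $b$ there is a $W$ such that each $V$ with $d(W,V)\le2^{-b}$ has $\Omega(b^2)$ outputs.*

**An Algorithm.** A small amount of withholding keeps the scores away from zero, which bounds the number of bins. We then change how often each score is issued, keeping every score calibrated.

> **Algorithm 1: Matching all costs by withholding and reweighting**
>
> **Input:** a channel $W$ and an integer $b\ge1$.
>
> 1. Let $m_y=\frac1q\sum_xW(y|x)$, and discard outputs with $m_y=0$. With $\alpha=2^{-b}$, set $W'(y|x)=(1-\alpha)W(y|x)+\alpha m_y$.
> 2. Give output $y$ the score vector $h(y)$, where $h_x(y)=W'(y|x)/(qm_y)$. Bin the outputs by the vector $(\lfloor\log_2(1/h_x(y))\rfloor)_x$.
> 3. In each bin, find a vertex $m'$ of the polytope of nonnegative weights that satisfy $\sum_ym'_yP(h(y))=\sum_ym_yP(h(y))$ for all monomials $P$ of degree at most $b+2$. Set $W''(y|x)=qm'_yh_x(y)$, and let $L$ be the total number of outputs with $m'_y>0$.
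> 4. Round the entries of $W''$ down to multiples of $2^{-b-\lceil\log_2L\rceil}$. Add one output that receives the remaining probability.
>
> **Return** the resulting channel.

Section S3 proves Theorem 3.

**Implications.** Compressing after every level keeps all the channels along a path small.

**Theorem 4 (Additive precision).** *Fix $q$ and a kernel. Given $W$, a path $\sigma$ of length $n$ and $p\ge1$, one can compute $H(W_\sigma)$ to within $2^{-p}$ in deterministic time $\mathrm{poly}(|W|,n,p)$. For $q=2$, the same holds for $Z(W_\sigma)$.*

*Proof.* Take $b=2p+\lceil\log_2(160q^4\ell^n)\rceil$. Let $V^{(0)}$ be the compression of $W$, and let $V^{(k)}$ be the compression of child $\sigma_k$ of $V^{(k-1)}$. A channel with $L$ outputs has children with at most $(qL)^\ell$ outputs, so each step takes polynomial time. By Lemma 2 and Theorem 3,
$$d(W_\sigma,V^{(n)})\le5\cdot2^{-b}(1+\ell+\dots+\ell^n)\le10\,\ell^n2^{-b}.$$
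By Lemma 1, the parameters of the two channels differ by at most $2^{-p-1}$. Evaluate those of $V^{(n)}$ to within $2^{-p-1}$. ∎

The construction problem needs more, because $Z(W_\sigma)$ can be exponentially small in $N$. It is classical that $Z(W^+)=Z(W)^2$ and $Z(W^-)\le2Z(W)$ [1]. The inequality need not be tight even for tiny $Z(W)$: for binary symmetric channels the ratio $Z(W^-)/Z(W)$ tends to $\sqrt2$.

In Section S4 we show that the inequality becomes almost exact once a reliable channel has taken logarithmically many $+$ steps, and that it stays so. We can thus use Theorem 4 on the first part of a path and scalar arithmetic on the rest. This gives our main result.

**Theorem 5 (Relative precision).** *For Arıkan's kernel, there is a deterministic algorithm that takes any binary-input channel $W$, a path $\sigma\in\{-,+\}^n$ and $p\ge1$, runs in time $\mathrm{poly}(|W|,n,p)$, and returns a floating-point number $\hat Z$ with*
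$$|\hat Z-Z(W_\sigma)|\le2^{-p}Z(W_\sigma).$$

**Impossibility of the Same Precision for Error Probabilities.** One might prefer to rank bit-channels by $P_e(W)=\frac12\sum_y\min_xW(y|x)$. No analogous algorithm exists for this quantity unless P = NP (Section S5).

**Theorem 6.** *Suppose $P_e(W_\sigma)$ can be computed to within $2^{-p}$ in deterministic time $\mathrm{poly}(|W|,N,p)$, even just for symmetric $W$ and $\sigma=(+,\dots,+)$. Then P = NP.*

## 5 Applications

**Optimal Information Sets.** We first return to Arıkan's problem.

**Corollary 7.** *For every binary-input $W$ and every $K$, the construction problem can be solved to within a factor $1+2^{-p}$ in deterministic time $N\cdot\mathrm{poly}(|W|,\log N,p)$. The answer is exactly optimal if the $K$th and $(K+1)$st smallest parameters differ by a factor of at least $1+2^{-p}$.*

*Proof.* Compute all $N$ parameters with relative error $2^{-p-2}$ and keep the $K$ smallest estimates. Both claims follow from $(1+2^{-p-2})/(1-2^{-p-2})<1+2^{-p}$. ∎

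**Strongly Explicit Codes.** Take $p=1$ and a threshold $t$, and let $\mathcal A=\{\sigma:\hat Z\le3t/2\}$. This set contains every path with $Z(W_\sigma)\le t$, and its block error probability is at most $3Nt$.

Guruswami and Xia [6] show that there is a constant $c>0$ with the following property. For every symmetric binary-input channel, of capacity $I(W)$ bits, and all large $N$, a fraction at least $I(W)-N^{-c}$ of the paths has $Z(W_\sigma)\le2^{-N^{0.49}}$. Taking $t=2^{-\lfloor N^{0.49}\rfloor}$ therefore gives codes with inverse-polynomial gap to capacity in which one can decide whether a position carries data in time $\mathrm{poly}(\log N)$.

**Larger Alphabets.** For any fixed $q$ and kernel, use Theorem 4 to estimate each entropy to within $t/2$, and keep the paths whose estimate is at most $3t/2$. This retains every path with $H(W_\sigma)\le t$ and none with $H(W_\sigma)>2t$. The time is $N\cdot\mathrm{poly}(|W|,\log(N/t))$. The alphabet size thus affects only the exponent of a logarithm.

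## 6 Discussion and Conclusion

The reliability of a bit-channel depends on the underlying channel only through the costs of its calibrated scores. Those costs can be reproduced with polylogarithmically many outputs. As a result, the parameters of every discrete binary-input channel can be computed at high precision in polynomial time, as those of the erasure channel can.

Three limits remain. We do not decide exact ties, or separate parameters that agree to superpolynomially many digits. The exponent in Theorem 4 grows with $q$ and $\ell$. Finally, our bounds are asymptotic: we have run no experiments and claim no speedup at the block lengths now in use.

---

# Supplementary Information

## S1 Relationship Between Cost and Reliability

We prove (2) and Lemma 1. Write $d=d(W,V)$.

**The Bhattacharyya parameter.** Put $w_x=W(y|x)$ and $v=\mu(1-\mu)$. Then
$$e_W(\mu)=v\sum_{y:\,w_0w_1>0}\frac{w_0w_1}{(1-\mu)w_0+\mu w_1}.\tag{S1}$$
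Substituting $\mu=\sin^2\phi$ gives
$$\int_0^1\frac{d\mu}{\sqrt v\,((1-\mu)w_0+\mu w_1)}=\frac{\pi}{\sqrt{w_0w_1}}.$$
Hence $Z(W)=\frac1\pi\int_0^1e_W(\mu)v^{-3/2}\,d\mu$. This is (2), since $c_{fp}+c_{fn}=e_W/v$.

Both $e_W$ and $e_V$ lie in $[0,v]$, so the two integrands differ by at most $\min(dv^{-3/2},v^{-1/2})$. This bound decreases in $v$, and $v\ge\mu/2$ when $\mu\le1/2$. By symmetry about $\mu=1/2$,
$$|Z(W)-Z(V)|\le\frac4\pi\int_0^\infty\min(d\,s^{-3/2},s^{-1/2})\,ds=\frac{16}\pi\sqrt d\le6\sqrt d.$$

**The entropy.** Let $F(\mu)=H(X\mid Y)$ for $X\sim\mu$, and let $u$ be the uniform distribution. Fix $x$, and put $\mu^{x,t}=(1-t)u+t\delta_x$ and $\varphi_x(t)=F(\mu^{x,t})$.

For $t<1$, let $f=(\delta_x-u)/\mu^{x,t}$, divided coordinatewise. We have $F=H(X)+H(Y\mid X)-H(Y)$, and the middle term is linear in $\mu$. Differentiating twice gives
$$\varphi_x''(t)=-\mathbb E[f(X)^2]+\mathbb E\bigl[\mathbb E[f(X)\mid Y]^2\bigr]=-\mathbb E\,\mathrm{Var}(f(X)\mid Y).$$
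The function $f$ is a constant plus $R\,\mathbf 1_x$, where $R=q/\bigl((1-t)(1+(q-1)t)\bigr)$. Thus $\varphi_x''(t)=-R^2g_W(\mu^{x,t},\mathbf 1_x)$.

Now $\varphi_x(0)=H(W)$ and $\varphi_x(1)=0$. Also $\sum_x\varphi_x'(0)=0$, because the directions $\delta_x-u$ sum to zero. Taylor's formula with integral remainder extends to $t=1$ by continuity and monotone convergence. Averaging it over $x$ gives
$$H(W)=\sum_x\int_0^1\frac{q\,g_W(\mu^{x,t},\mathbf 1_x)}{(1-t)(1+(q-1)t)^2}\,dt.$$
These costs lie in $[0,1-t]$, so replacing $W$ by $V$ changes each by at most $\min(d,1-t)\le\sqrt{d(1-t)}$. Therefore
$$|H(W)-H(V)|\le q^2\sqrt d\int_0^1(1-t)^{-1/2}\,dt=2q^2\sqrt d.\qquad∎$$

## S2 Stability of Costs Under Polarization

We first replace a single use of a channel. Let $(T,X,S)$ be finitely valued random variables with $T\in[0,1]$ and $X\in\mathcal X$. Let $Y$ be the output of $W$ on $X$, conditionally independent of $(T,S)$ given $X$.

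Let $\mu_s$ be the law of $X$ given $S=s$. Let $f_s(x)=\mathbb E[T\mid X=x,S=s]$, taken to be zero where undefined. The law of total variance gives
$$\mathbb E\,\mathrm{Var}(T\mid S,Y)=\mathbb E\,\mathrm{Var}(T\mid S,X)+\mathbb E\,g_W(\mu_S,f_S).$$
The first term on the right does not depend on the channel, and neither do $\mu_s$ and $f_s$. Replacing $W$ by $V$ therefore changes the left side by at most $d(W,V)$.

*Proof of Lemma 2.* Fix $\mu$ and $f$. Draw $U_j\sim\mu$ and let $T=f(U_j)$. Replace the $\ell$ copies of $W$ in Definition 1 by copies of $V$, one at a time. At step $k$, apply the preceding bound with $X=G(U)_k$, and with $S$ consisting of $U_1,\dots,U_{j-1}$ and the other $\ell-1$ outputs. Summing over $k$ gives $|g_{W_j}(\mu,f)-g_{V_j}(\mu,f)|\le\ell\,d(W,V)$. ∎

## S3 Proof of Algorithm 1 Correctness and Optimality

### S3.1 Correctness

Fix $\mu$ and $f$. We have $g_W(\mu,f)=\sum_y\Phi(W(y|\cdot))$, where
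$$\Phi(w)=\min_{a\in[0,1]}\sum_x\mu_xw_x(f(x)-a)^2=\frac{\sum_{x<x'}\mu_x\mu_{x'}(f(x)-f(x'))^2w_xw_{x'}}{\langle\mu,w\rangle},\tag{S2}$$
with $0/0=0$. The first expression gives $|\Phi(w)-\Phi(w')|\le\sum_x\mu_x|w_x-w'_x|$. Hence channels on a common output set satisfy
$$d(W,V)\le\max_x\sum_y|W(y|x)-V(y|x)|.\tag{S3}$$

**Error.** By (S3), steps 1 and 4 each contribute disparity at most $2\cdot2^{-b}$. Step 3 preserves the moments of degree one, so the rows of $W''$ sum to one and $W''$ is a channel.

Consider the bin indexed by $(k_x)_x$, and let $c_x=\frac34\,2^{-k_x}$. Every score in this bin satisfies $|h_x-c_x|\le c_x/3$. Since $\mu\ge0$, the affine function
$$r(h)=1-\frac{\langle\mu,h\rangle}{\langle\mu,c\rangle}$$
satisfies $|r|\le1/3$ on the bin. Moreover,
$$1-r^{b+1}=\frac{\langle\mu,h\rangle}{\langle\mu,c\rangle}\,(1+r+\dots+r^b).$$
By (S2), $\Phi(h)(1-r(h)^{b+1})$ is therefore a polynomial of degree at most $b+2$. Step 3 preserves its weighted sum over the bin.

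Since $\Phi$ is homogeneous of degree one, summing over the bins yields
$$|g_{W'}-g_{W''}|\le3^{-b-1}\sum_yq(m_y+m'_y)\Phi(h(y))=3^{-b-1}(g_{W'}+g_{W''})\le2^{-b}.$$
The last step uses that costs are at most $1/4$. The total disparity is at most $5\cdot2^{-b}$.

**Size.** After step 1, every coordinate of a score is at least $2^{-b}/q$. The coordinates sum to one, so one of them is at least $1/q$. The number of nonempty bins is thus at most
$$q(1+\log_2q)(b+1+\log_2q)^{q-1}.$$
Polynomials of degree at most $b+2$ on the hyperplane $\sum_xh_x=1$ form a space of dimension $\binom{b+q+1}{q-1}$. This bounds the rank of the constraints in step 3, and hence the support of a vertex. So $L=O(b^{2(q-1)})$, and the rounded entries have $O(b)$ bits.

**Time.** Each polytope in step 3 contains $m$, is bounded, and has a rational description of polynomial size. A vertex of such a polytope can be found in polynomial time [4]. The other steps are rational arithmetic. ∎

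### S3.2 Optimality

Let $E_k$ be the least uniform error with which a ratio of two polynomials of degree at most $k$ approximates $x^{3/2}$ on $[0,1]$. We use Stahl's theorem [17] that $E_k\exp(2\pi\sqrt{3k/2})$ tends to a positive constant.

For $i=1,\dots,m$, let $\theta_i=\cos\frac{(2i-1)\pi}{2m}$. Define a channel by $W(i|0)=(1-\theta_i)/m$ and $W(i|1)=(1+\theta_i)/m$. Its cost (S1) is a Riemann sum. Because $\Phi$ is Lipschitz uniformly in $\mu$, this cost converges uniformly as $m\to\infty$ to
$$e_*(\mu)=\frac v\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{1+(2\mu-1)\cos\phi}=\frac{v}{1+2\sqrt v},\qquad v=\mu(1-\mu).$$
Choose $m$ so that $\sup|e_W-e_*|\le2^{-b}$.

Suppose that $V$ has $L$ outputs and $d(W,V)\le2^{-b}$. For $x\in[0,1]$, put $\mu=x/(1+x)$, so that $v=x/(1+x)^2$. Then
$$x^{3/2}=\tfrac12(1+x)^3\bigl(v-(1-4v)e_*(\mu)\bigr).$$
Replacing $e_*$ by $e_V$ changes the right side by at most $8\cdot2^{-b}$. By (S1), the result is a rational function of $x$ of degree at most $L+6$. Hence $E_{L+6}\le8\cdot2^{-b}$, which forces $L=\Omega(b^2)$. ∎

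## S4 Proof of Relative Precision

If $Z(W)=0$, then every bit-channel has parameter zero. We therefore assume $Z(W)>0$. We do not assume symmetry.

### S4.1 The Scalar Recursion Becomes Almost Exact

For an output with likelihoods $w_0,w_1$, not both zero, let $\zeta=2\sqrt{w_0w_1}/(w_0+w_1)$. Under a uniform input, $Z(W)=\mathbb E\,\zeta$.

The output of $W^-$ under a uniform input is a pair of independent outputs of $W$. Its bias $(w_0-w_1)/(w_0+w_1)$ is the product of their biases. Hence $1-(\zeta^-)^2=(1-\zeta_1^2)(1-\zeta_2^2)$, and so
$$\max(\zeta_1,\zeta_2)\le\zeta^-\le\zeta_1+\zeta_2.\tag{S4}$$
In particular, $Z(W)\le Z(W^-)\le2Z(W)$.

Let $Q_W$ be the distribution that gives each output probability $\sqrt{w_0w_1}/Z(W)$. On its support, let $\Lambda=\ln(w_0/w_1)$, so that $\zeta=1/\cosh(\Lambda/2)$. For $0<\lambda\le1/2$, define
$$M_\lambda(W)=\mathbb E_{Q_W}\cosh(\lambda\Lambda),\qquad\rho_\lambda(W)=M_\lambda(W)\,Z(W)^\lambda.$$

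**Lemma S1.**

1. *$\rho_\lambda(W^+)=\rho_\lambda(W)^2$.*
2. *$\rho_\lambda(W^-)\le2^\lambda\rho_\lambda(W)$.*
3. *$Z(W^-)\ge2Z(W)\,(1-2\rho_\lambda(W))$.*
4. *If $A=\ln(1/Z(W))\ge1$ and $\lambda=1/(14A)$, then $\rho_\lambda(W)\le e^{-1/28}$.*

*Proof.* Write $Z=Z(W)$.

(1) We have $W^+(u_1,y_1,y_2|u_2)=\frac12W(y_1|u_1\oplus u_2)W(y_2|u_2)$, so $Z(W^+)=Z^2$. Under $Q_{W^+}$ the three coordinates are independent, with $u_1$ uniform and $y_1,y_2\sim Q_W$. Also $\Lambda^+=(-1)^{u_1}\Lambda_1+\Lambda_2$. Averaging $\cosh(\lambda\Lambda^+)$ over $u_1$ gives $\cosh(\lambda\Lambda_1)\cosh(\lambda\Lambda_2)$. Hence $M_\lambda(W^+)=M_\lambda(W)^2$.

(2) Fix $t\in(0,1)$, and put
$$a=\Pr[\zeta\le t],\qquad J_0=\mathbb E[\zeta;\zeta\le t],\qquad J_1=\mathbb E[\zeta;\zeta>t].$$
Define $J_0^-$ and $J_1^-$ in the same way for $W^-$.

By (S4), $\zeta^-\le t$ requires both $\zeta_i\le t$, so $J_0^-\le2aJ_0$. Restricting to the event that exactly one $\zeta_i$ exceeds $t$ gives $J_1^-\ge2aJ_1$. Hence $J_0^-J_1\le J_0J_1^-$, or equivalently
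$$Q_{W^-}[\zeta^-\le t]=\frac{J_0^-}{J_0^-+J_1^-}\le\frac{J_0}{J_0+J_1}=Q_W[\zeta\le t].$$
This holds for every $t$, and $\cosh(\lambda\Lambda)$ is a decreasing function of $\zeta$. Therefore $M_\lambda(W^-)\le M_\lambda(W)$. Combine this with $Z(W^-)\le2Z$.

(3) By (S4), and by splitting on whether $\zeta_1\le\sqrt Z$,
$$2Z-Z(W^-)\le\mathbb E\min(\zeta_1,\zeta_2)\le Z\,Q_W[\zeta\le\sqrt Z]+Z\,\Pr[\zeta>\sqrt Z].$$
Since $\zeta\ge e^{-|\Lambda|/2}$, the event $\zeta\le\sqrt Z$ implies $\cosh(\lambda\Lambda)\ge Z^{-\lambda}/2$. Markov's inequality bounds its $Q_W$-probability by $2\rho_\lambda(W)$. It also gives $\Pr[\zeta>\sqrt Z]\le\sqrt Z\le\rho_\lambda(W)$. Thus $2Z-Z(W^-)\le3Z\rho_\lambda(W)$.

(4) Since $\zeta\cosh(\Lambda/2)=1$, we have $M_{1/2}(W)\le1/Z=e^A$. Convexity of $\ln\cosh$ gives $\cosh(\Lambda/(2A))\le\cosh(\Lambda/2)^{1/A}$. By Jensen's inequality, $M_{1/(2A)}(W)\le e$.

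Comparing power series gives $\cosh(s/7)-1\le(\cosh s-1)/49$. Hence $M_\lambda(W)\le1+(e-1)/49\le e^{1/28}$. Finally, $Z^\lambda=e^{-1/14}$. ∎

Fix a path $\sigma$ of length $n\ge1$, and let $z_j=Z(W_{\sigma_1\cdots\sigma_j})$. Set
$$B=8n+|W|,\qquad\Gamma=56(n+p+5),\qquad\tau=2^{-B\Gamma},\qquad\delta=2^{-n-p-3}.$$
Every nonzero entry of $W$ is at least $2^{-|W|}$, so $z_0\ge2^{-B}$. Also $z_{j+1}\ge z_j^2$ at every step.

**Lemma S2.** *Suppose $z_j\le\tau$. Then $|\ln z_{m+1}-\ln(2z_m)|\le\delta$ whenever $j\le m<n$ and $\sigma_{m+1}=-$.*

*Proof.* Let $i\le j$ be the first index with $z_i\le2^{-4n}$. Either $i=0$, or $z_i\ge z_{i-1}^2>2^{-8n}$. In both cases $z_i\ge2^{-B}$.

Let $k$ be the number of $+$ steps between levels $i$ and $j$. A $-$ step never decreases $Z$, so $z_j\ge2^{-B2^k}$. Since $z_j\le\tau$, we get $2^k\ge\Gamma$.

Take $\lambda=1/(14\ln(1/z_i))$, so that $n\lambda\ln2\le1/56$. By Lemma S1, $\ln\rho_\lambda\le-1/28$ at level $i$. Each later $+$ step doubles $\ln\rho_\lambda$, and each $-$ step adds at most $\lambda\ln2$. If there are $k'\ge k$ steps of type $+$ between levels $i$ and $m$, then at level $m$
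$$\ln\rho_\lambda\le2^{k'}\left(-\tfrac1{28}+n\lambda\ln2\right)\le-\frac{\Gamma}{56}=-(n+p+5).$$
Thus $\rho_\lambda\le\delta/4$. Part 3 of Lemma S1 gives $1-\delta/2\le z_{m+1}/(2z_m)\le1$, and the claim follows. ∎

### S4.2 Proof of Theorem 5

The case $n=0$ is direct evaluation. For $n\ge1$, the algorithm has three steps.

1. Use Theorem 4 to estimate each of $z_0,\dots,z_n$ to within $\delta\tau^2/32$.
2. Let $j$ be the first index whose estimate is at most $\tau/2$. If there is none, let $j=n$.
3. Starting from the estimate of $z_j$, follow the rest of the path, squaring at each $+$ and doubling at each $-$. Keep $n+p+5$ significant bits after each operation.

Step 1 requires $O(B\Gamma)$ bits of additive precision, so it takes polynomial time. The floating-point exponents in step 3 have $O(n+\log(B\Gamma))$ bits.

We next check that $z_j\ge\tau^2/16$. If $j=0$, this follows from $z_0\ge2^{-B}$. Otherwise the estimate of $z_{j-1}$ exceeds $\tau/2$, so $z_{j-1}\ge\tau/4$ and $z_j\ge z_{j-1}^2\ge\tau^2/16$. The estimate of $z_j$ therefore has relative error at most $\delta/2$, and its logarithm has error at most $\delta$.

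If $j<n$, then $z_j\le\tau$ and Lemma S2 applies. Let $\eta_m$ be the absolute error in the logarithm at level $m$. Each rounding contributes at most $\delta$, so $\eta_{m+1}\le2\eta_m+2\delta$. In every case,
$$\eta_n\le3\cdot2^n\delta=\tfrac38\,2^{-p}.$$
The final relative error is at most $e^{\eta_n}-1\le2^{-p}$. ∎

## S5 Proof of Impossibility

We reduce from Exact Cover by 3-Sets, which is NP-complete. An instance is a nonempty family of triples in a universe of size $3m$. The question is whether $m$ of the triples partition the universe. By adding disjoint triples on new elements, we may assume that $N=m+1$ is a power of two.

**Encoding covers as likelihood ratios.** Label the elements by the first $3m$ primes, and let $T$ be their product. Let $r_S$ be the product of the labels in the triple $S$.

Define a channel $C$ that picks a triple $S$ uniformly from the family, reveals it, and flips its input bit with probability $1/(1+r_S)$. The likelihood ratios arising from $m$ uses of $C$ on one bit are the products $\prod_{i=1}^mr_{S_i}^{\pm1}$.

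Such a product equals $T$ exactly when all signs are positive and the $S_i$ form an exact cover. Indeed, counting prime factors with their exponents forces the signs, and unique factorization then gives the partition.

**Using the assumed algorithm.** Let $W^{t,\gamma}$ act as $C$ with probability $1-t$, and otherwise as a binary symmetric channel with crossover probability $\gamma$. It reveals which choice was made, and it is symmetric.

For a symmetric channel, the $+$ child is equivalent to two independent uses on the same bit. The all-$+$ bit-channel is therefore equivalent to $N$ such uses. Its error probability is
$$\sum_{k=0}^N\binom Nkt^k(1-t)^{N-k}P_k(\gamma),\tag{S5}$$
where $P_k(\gamma)$ is the error probability given that exactly $k$ uses chose the binary symmetric channel.

If $D$ is a common denominator of the entries of $W^{t,\gamma}$, then (S5) is a multiple of $1/(2D^N)$. Polynomially many bits thus determine it exactly. Interpolating at $t=0,1/N,\dots,1$ recovers $P_1(\gamma)$ exactly, in polynomial time, for any rational $\gamma$.

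**Detecting a cover.** Let $w_0(y),w_1(y)$ be the likelihoods for $m$ uses of $C$. Then
$$P_1(\gamma)=\frac12\sum_y\Bigl[\min\bigl(\gamma w_0,(1-\gamma)w_1\bigr)+\min\bigl((1-\gamma)w_0,\gamma w_1\bigr)\Bigr].$$
Every summand is concave and piecewise linear, so changes of slope cannot cancel. The breakpoints of $P_1$ are therefore exactly the numbers $1/(1+R)$, where $R$ is one of the likelihood ratios above. An exact cover exists if and only if $\gamma_0=1/(1+T)$ is a breakpoint.

All breakpoints, and $\gamma_0$ itself, are fractions with denominator at most $2T^m$. Distinct ones differ by at least $1/(4T^{2m})$. With $\eta=1/(8T^{2m})$, an exact cover thus exists if and only if
$$P_1(\gamma_0-\eta)+P_1(\gamma_0+\eta)<2P_1(\gamma_0).$$
We can test this in polynomial time, so P = NP. ∎
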